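# THE MINIMAX REGRET OF FACTOR LEARNING IN KIM–OMBERG MARKETS: FAST SAMPLING REMOVES $k+4$ DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study log-optimal investment when $k$ stochastic factors are an unknown $s$-smooth function of $d$ observed features. The factors and prices follow a Kim–Omberg model with unknown parameters. The features follow an unknown smooth, stationary, elliptic diffusion with sub-Gaussian tails. Factor learning methods rest on the belief that such a continuous-time model saves data, and we determine how much it saves. For $d\ge\max(k,2)$ and $s\ge 3k+10$, we find the minimax regret of feedback policies, up to logarithmic factors, for $n$ trajectories and every sufficiently small sampling interval $\Delta$. Without the factor dynamics, the regret is at least of order $n^{-2s/(2s+d)}$ at any sampling frequency. With them, there are three regimes. Under coarse sampling, the effective sample size grows from $n$ to $n/\Delta^2$. After an intermediate regime, the regret settles at $n^{-2s/(2s+(d-k-4)_+)}$, which even a continuous record cannot improve. In particular, fast sampling gives nearly parametric regret if and only if $d\le k+4$.

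## 1 INTRODUCTION

In a stochastic factor model, a few state variables drive expected returns. Investors rarely observe these factors and must construct them from many features. Factor learning portfolio optimization (FaLPO, [1]) models this situation as follows: the factors are an unrestricted function of the features, but they obey a parametric stochastic differential equation (SDE) from continuous-time finance.

The purpose of the SDE is to reduce sample complexity, and the guarantees in [1] do not quantify this reduction. It is unclear for three reasons that there is one. First, the representation remains an unknown function of $d$ variables. Second, the features have unknown dynamics, which can absorb much of any change in the representation. Third, the obvious way to enforce the SDE fails: a square loss on the factor dynamics favors a constant representation [1, Appendix E.3].

We settle the question for the Kim–Omberg model, the running example of [1], under logarithmic utility. We assume $d\ge\max(k,2)$, smoothness $s\ge 3k+10$, and the regularity conditions of Section 2. Our contributions are (i) a calibration method that uses the factor dynamics without collapsing and (ii) lower bounds that match its regret up to logarithms, jointly in $n$ and $\Delta$.

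The gain is a change of exponent. With one factor, a nonlinear function of five features can be learned with regret nearly $1/n$, but a function of six cannot. With ten factors and thirty features, the effective dimension falls from 30 to 16.

Statistically, this is the problem of recovering Ornstein–Uhlenbeck (OU) coordinates hidden inside an unknown diffusion. To our knowledge, its minimax rate was not known for $d\ge2$. Appendix A discusses earlier work and the sources of our tools.

## 2 BACKGROUND

We first describe the market and then the learning problem.

### 2.1 STOCHASTIC FACTOR MODELS

The features $Y_t\in\mathbb R^d$ form a stationary diffusion with generator $L=\frac12a:\nabla^2+b\cdot\nabla$ and invariant density $p>0$. The factors are $X_t=\phi(Y_t)\in\mathbb R^k$. As in [1, Equation (6)], they drive $k$ asset prices through the Kim–Omberg model [2]:

$$
\frac{dS_t^i}{S_t^i}=X_t^i\,dt+dW_t^{S,i},\qquad dX_t=K(\omega-X_t)\,dt+dW^X_t. \tag{1}
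$$

Here $(W^X,W^S)$ is a Brownian motion with constant covariance blocks $\Sigma_X,\Sigma_{XS},\Sigma_S$. All dynamics hold in one common filtration.

ASSUMPTION 2.1  Fix an integer $s$ and a constant $B$.

1. The eigenvalues of $a(y)$, $\Sigma_X$ and $\Sigma_S$ lie in $[1/B,B]$, and $\|K\|,|\omega|,|\phi(0)|\le B$.
2. The derivatives of $\phi$ of orders $1,\dots,s$ and of $a$ of orders $1,\dots,s-2$ are bounded by $B$.
3. We have $|b(y)|\le B(1+|y|)$ and $p(y)\le Be^{-|y|^2/B}$. The derivatives of $b$ and $\log p$ of orders $1,\dots,s-2$ are bounded by $B(1+|y|)^2$.

Let $\mathcal M$ be the class of these markets. The investor knows only $(d,k,s,B)$. We do not assume that $Y$ is reversible, or that it splits into factors and independent noise. By Itô's formula, (1) implies

$$
L\phi=K(\omega-\phi),\qquad \nabla\phi\,a\,\nabla\phi^\top=\Sigma_X\qquad\text{on }\mathbb R^d. \tag{2}
$$

### 2.2 PORTFOLIO OPTIMIZATION

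**Data**  We observe $n$ independent trajectories of $(Y,S)$ at times $0,\Delta,\dots,1$, where $1/\Delta$ is an integer.

**Regret**  A feedback policy holds the wealth fractions $\pi(Y_t)$ and rebalances continuously. Its performance is the expected log wealth at time one on a new trajectory, namely $\mathbb E[\pi^\top\phi-\frac12\pi^\top\Sigma_S\pi](Y_0)$. The optimal policy is $\pi^*=\Sigma_S^{-1}\phi$, and the regret is

$$
\operatorname{Reg}(\pi)=\frac12\int(\pi-\pi^*)^\top\Sigma_S(\pi-\pi^*)\,p\,dy.
$$

By Jensen's inequality, letting $\pi$ depend on time does not help. The minimax regret is $\mathcal R(n,\Delta):=\inf_{\hat\pi}\sup_{\mathcal M}\mathbb E\operatorname{Reg}(\hat\pi)$, where $\hat\pi$ ranges over feedback policies computed from the data.

## 3 CALIBRATION BY RESIDUAL CORRECTION

We estimate an expected log return $g$, which is an invertible affine function of $\phi$. The process $g(Y)$ is OU, so at any lag $\tau$,

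$$
g(Y_{t+\tau})=Ag(Y_t)+c+\zeta,\qquad \zeta\sim N(0,\tau\Omega)\text{ independent of the past}. \tag{3}
$$

**Residuals**  Given a pilot $(\hat g,\hat A,\hat c,\hat\Omega)$, put $\hat\zeta=\hat g(Y_{t+\tau})-\hat A\hat g(Y_t)-\hat c$. With $R$ the realized log return, define the return, drift and volatility residuals

$$
U_0=R-\hat g(Y_0),\qquad U_1=-\hat\zeta/\tau,\qquad U_2=(\tau\hat\Omega-\hat\zeta\hat\zeta^\top)/\tau^{3/2}. \tag{4}
$$

**Correction**  To first order, the conditional means of these residuals are linear in $g-\hat g$. We invert this relation with weights of minimal norm. No squared factor residual is minimized, so nothing rewards a constant representation.

---

**Algorithm 1** Residual correction (details in Appendix B)

1. Split the trajectories into four parts, and cover the feature space by small balls.
2. Use part one to choose a resolution $r$ and a lag $\tau$ for each ball.
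3. Use part two to fit a pilot market on each ball.
4. Use part three to add a weighted average of the residuals (4) to $\hat g$.
5. Use part four to estimate the affine map from $g$ to $\pi^*$, and return the resulting policy.

---

## 4 THEORY

Let $(\alpha,\beta)=(\frac12,3)$ if $k=1$, and $(\alpha,\beta)=(1,2)$ if $k\ge2$. Define

$$
r_1=n^{-\frac1{2s+(d-k-4)_+}},\qquad r_2=\Big(\frac{\Delta^\alpha}{n}\Big)^{\frac1{2s+(d-\beta)_+}},\qquad r_3=\Big(\frac{\Delta^2}{n}\Big)^{\frac1{2s+d}},
$$

and $r(n,\Delta):=\max(r_1,r_2,r_3)$. Constants $c,C>0$ depend only on $(d,k,s,B)$.

### 4.1 UPPER BOUND

THEOREM 4.1  Let $d\ge\max(k,2)$, $s\ge3k+10$, $n\ge2$ and $\Delta\le1/(8B)$. Under Assumption 2.1,

$$
\mathcal R(n,\Delta)\le C(\log n)^C\,r(n,\Delta)^{2s}.
$$

To see where the rate comes from, consider a wavelet coefficient of $\phi$ at a small scale $\varepsilon$. Returns alone estimate it with variance $1/n$. The proof in Appendix B reduces this to

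$$
\big(\varepsilon^{k+4}+\Delta^\alpha\varepsilon^\beta+\Delta^2\big)/n .
$$

The first equation in (2) is elliptic of order two, which contributes the factor $\varepsilon^4$. The second transports information along $k$ directions, so about $\varepsilon^{-k}$ locations can be pooled. The middle term is the noise of this transport. The last term arises because sampled data do not resolve the generator below the length $\sqrt\Delta$.

### 4.2 LOWER BOUNDS

THEOREM 4.2  In the setting of Theorem 4.1, let $B$ exceed a constant depending on $(d,s)$. Then:

1. $\mathcal R(n,\Delta)\ge c\,r(n,\Delta)^{2s}$.
2. If the training trajectories are observed continuously, the minimax regret is at least $c\,r_1^{2s}$.
3. If the equation for $X$ is removed from (1), the minimax regret is at least $c\,n^{-2s/(2s+d)}$, even under continuous observation.

The proof is in Appendix C. Part 3 is the classical nonparametric benchmark [3]. It shows that the whole improvement is due to the factor dynamics.

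The two theorems have two implications. First, $r=r(n,\Delta)$ passes through three regimes. Write $q=\max(4,k+2)$. For $d\ge k+4$ they are as follows.

| Sampling interval | Minimax regret, up to logarithms |
|---|---|
| $\Delta\ge r^2$ | $(\Delta^2/n)^{2s/(2s+d)}$ |
| $r^q\le\Delta\le r^2$ | $(\Delta^\alpha/n)^{2s/(2s+d-\beta)}$ |
| $\Delta\le r^q$ | $n^{-2s/(2s+d-k-4)}$ |

Second, in every dimension, $\Delta\le n^{-(k+3)/(2s)}$ gives $r=r_1$. Hence regret $n^{-1+o(1)}$ is attainable at some sampling frequency exactly when $d\le k+4$.

## 5 EPILOGUE

**Conclusion**  For smooth Kim–Omberg markets and logarithmic utility, we have determined the statistical value of the factor dynamics. They improve the exponent of the regret, but they remove at most $k+4$ dimensions.

**Limitations**  The bounds differ by logarithmic factors. The threshold $3k+10$ does not depend on $d$, but we have not optimized it. The pilot step searches over a large set, so we make no claim of computational efficiency. We do not treat other utilities, discrete rebalancing, or policies that use the history of the new trajectory.

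# APPENDIX

## A RELATED LITERATURE

**Latent Diffusions**  Singer and Coifman [4] and Levin [5] recover latent coordinates from local covariances. This is the idea behind our volatility residual. Wang et al. [6] prove identifiability of latent SDEs from two diffusion regimes. These works do not give minimax rates. When $d=k=1$, the features form a Gaussian copula Markov chain, for which root-$n$ estimation is known [7].

**Spectral Estimation**  The first equation in (2) is an eigenfunction equation. Eigenfunctions give estimating equations in [8], optimal estimators for scalar diffusions in [9, 10], and learning targets in [11]. The closest precedents for our exponent are [12] and [13]. In [12], a continuous record replaces $d$ by $d-2$ in the estimation of an invariant density. In [13], eigenspaces are estimated from independent samples at the rate for a density in $H^{-1}$. Together they suggest a gain of four dimensions. Neither contains the further gain of $k$ dimensions or the dependence on $\Delta$.

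**Tools**  Our correction is a one-step estimator in the sense of Le Cam, with sample splitting as in [14]. The pilot adapts the pairwise comparisons of [15]. Lemma B.5 adapts the integral representation behind Korn's inequality [16] to noncommuting vector fields. Lemma C.1 uses the entropy method of [17], with coefficients frozen at the initial point, as in the entropy estimates of Ren and Wang.

## B EXTENDED RESULTS FOR THEOREM 4.1

### B.1 DEFINITIONS

We may assume that $n$ is large and that each of the four parts has $n$ trajectories. Put $\ell=\log n$. In this appendix, $x\lesssim y$ and $x=O(y)$ mean $|x|\le C\ell^Cy$. We write $\operatorname{sym}M=(M+M^\top)/2$.

**The Signal**  Choose a multiple $t_0\in[\frac1{8B},\frac1{4B}]$ of $\Delta$, and let $R=t_0^{-1}\log(S_{t_0}/S_0)$. By (1), $R$ equals $g(Y_0)$ plus independent centered Gaussian noise of bounded covariance, where

$$
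g=\omega-\tfrac12\operatorname{diag}\Sigma_S+\bar A(\phi-\omega),\qquad \bar A=\int_0^1e^{-Kt_0u}du,\qquad\|\bar A-I\|\le\tfrac12.
$$

Thus $g(Y)$ is OU with mean reversion $K$, and (3) holds with $A=e^{-K\tau}$. By (2), the singular values of $\nabla g$ and of $a\nabla g^\top$ lie in $[c,C]$.

**Localization**  We construct an estimator $\check g$ with

$$
\mathbb E\|\check g-g\|^2_{L^2(p)}\lesssim r(n,\Delta)^{2s}. \tag{5}
$$

Set $\check g=0$ on $\{|y|>\ell\}$, at a cost below $1/n$. Elsewhere, clip its coordinates at $C\ell$. We may then ignore events of probability $O(1/n)$.

Cover $\{|y|\le\ell\}$ by $O(1)$ balls of radius $\ell^{-4}$ centered in it. Fix one ball $\mathcal B_0$, with center $y_0$. Let $\mathcal B_1$ be the concentric ball of radius $\ell^{-2}$. On $4\mathcal B_1$, the density $p$ varies by at most a constant factor.

Let $m$ count the trajectories of part one that start in $\mathcal B_1$. If $m<\ell^{C_1}$, set $\check g=0$ on $\mathcal B_0$. By Bernstein's inequality this costs $O(1/n)$. Otherwise, the same inequality gives $m/n\lesssim p\lesssim m/n$ on $4\mathcal B_1$. Condition on part one and put $r=r(m,\Delta)$. Since $m\mapsto m\,r(m,\Delta)^{2s}$ is nondecreasing, (5) follows from

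$$
\mathbb E\|\check g-g\|^2_{L^2(\mathcal B_0)}\lesssim r^{2s}. \tag{6}
$$

Apply local polynomial regression and kernel density estimation to the independent pairs $(Y_0,R)$ in part two. The usual uniform bounds [3, 19] give, with probability $1-O(1/n)$,

$$
\sup_{3\mathcal B_1}|\tilde g-g|\lesssim m^{-\frac s{2s+d}},\qquad \sup_{\mathcal B_1}|\tilde p/p-1|\lesssim\delta_0:=m^{-\frac{s-2}{2s+d-4}}. \tag{7}
$$

If $\Delta>\ell^{-C_2}$, then $\check g=\tilde g$ satisfies (6). So assume $\Delta\le\ell^{-C_2}$.

**Scales**  Let $\tau$ be the smallest multiple of $\Delta$ with $\tau\ge r^{k+3}$, and put $\delta=r^{s-3-k/2}$. Since $1/m\le r^{2s+d-k-4}$ and $s\ge3k+10$,

$$
m^{-\frac s{2s+d}}\le\delta_0\le r\delta,\qquad \delta\tau^{-3/2}\le1,\qquad\delta^2\tau^{-3/2}\le r^s,\qquad \min(\tau,\delta^2)\ge1/n. \tag{8}
$$

Taking $C_1,C_2$ large makes $r,\tau,\delta$ smaller than the fixed negative powers of $\ell$ required below. In particular, a diffusion from $\mathcal M$ started in $\mathcal B_1$ leaves $\frac32\mathcal B_1$ before time $\tau$ with probability at most $e^{-\ell^2}$. For functions of polynomial growth, the contribution of this event is smaller than every power of $n$. We call such terms negligible.

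### B.2 LEMMAS

LEMMA B.1  The bound (5) implies Theorem 4.1.

*Proof.* Consider the first two moments of $(g(Y_0),g(Y_{t_0}),R)$. They determine the parameters in four steps.

- We have $\operatorname{Cov}g(Y_0)\ge cI$, and regressing $g(Y_{t_0})$ on $g(Y_0)$ gives $e^{-Kt_0}$. The logarithmic series gives $K$, hence $\bar A$ and the autocovariance of $X$.
- $\operatorname{Cov}(X_{t_0},R)$ equals $\bar A\Sigma_{XS}$ plus terms already determined.
- $t_0\operatorname{Cov}R$ equals $\Sigma_S$ plus terms already determined.
- $\mathbb ER=\omega-\frac12\operatorname{diag}\Sigma_S$.

Each step is Lipschitz on $\mathcal M$. Hence $\pi^*=\Pi_1g+\Pi_0$, where $(\Pi_0,\Pi_1)$ is a bounded Lipschitz function of the moments. Extend it to a bounded Lipschitz function on the whole space. The empirical moments from part four, with $\check g$ in place of $g$, have mean squared error $O(\mathbb E\|\check g-g\|_{L^2(p)}^2+1/n)$. Substituting them and $\check g$ proves the claim. □

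Let $P$ denote the transition operator at lag $\tau$. Hats denote quantities of a pilot market.

LEMMA B.2  From part two one can select a pilot market in $\mathcal M$ such that, with probability $1-O(1/n)$, we have $\|g-\hat g\|_{C^1(2\mathcal B_1)}\lesssim\delta$ and

$$
\|(P-\hat P)u\|_{L^2(\mathcal B_1)}\lesssim\delta\|u\|_{C^1(2\mathcal B_1)}+\delta^2\quad\text{whenever }|u|\le C(1+|y|)^2. \tag{9}
$$

*Proof.* Define $\mathsf d(P',P'')=\sup_u\|(P'-P'')u\|_{L^2(\mathcal B_1)}$, where $u$ is 1-Lipschitz and $|u|\le1$. Suppose the coefficients $(a,b)$ of two markets differ by at most $\delta_0$ on $2\mathcal B_1$. Driving both with the same Brownian motion and applying Gronwall's inequality gives $\mathsf d\lesssim\delta_0$. The entropy bound for $C^{s-2}$ balls therefore gives an $O(\delta_0)$-net $\mathcal N$ of the operators, with

$$
\log|\mathcal N|\lesssim\delta_0^{-d/(s-2)}=m\delta_0^2.
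$$

For each pair in $\mathcal N$, choose a function $u$ attaining at least half their distance. Let $\mathcal U$ be the set of these functions. For each $u\in\mathcal U$, regress $u(Y_\tau)$ on $Y_0\in\mathcal B_1$ by least squares over $\{P'u:P'\in\mathcal N\}$, and call the fit $T_u$. By Bernstein's inequality and a union bound, simultaneously for all $u\in\mathcal U$,

$$
\|T_u-Pu\|^2_{L^2(\mathcal B_1)}\lesssim\delta_0^2+\log(n|\mathcal N|^3)/m\lesssim\delta_0^2.
$$

Select any market with $\sup_{3\mathcal B_1}|\hat g-\tilde g|\le\ell^C\delta_0$ and $\max_{\mathcal U}\|T_u-\hat Pu\|_{L^2(\mathcal B_1)}\le\ell^C\delta_0$. For large $C$, the true market satisfies these constraints strictly. We can thus select measurably, from a countable set that is dense for these seminorms.

Take net points $P',P''$ nearest to $P,\hat P$. Their function $u$ shows that $\mathsf d(P',P'')\lesssim\delta_0$, so $\mathsf d(P,\hat P)\lesssim\delta_0$. Multiplying a general $u$ by a cutoff gives (9). Finally, for $h=g-\hat g$, interpolation gives $\sup_{2\mathcal B_1}|\nabla h|\lesssim r^{-1}\sup_{3\mathcal B_1}|h|+r^{s-1}\lesssim\delta$. □

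From now on, condition on part two and on the events in (7) and Lemma B.2. For the signal $g$ of any market, a vector $\theta_0$ and a matrix $\theta_1$, we will use

$$
|\theta_0|+|\theta_1|\lesssim\sup\Big\{\Big|\int(\theta_1g+\theta_0)\chi\Big|:\chi\in C_c^2(\mathcal B_0),\ \|\chi\|_{C^2}\le1\Big\}. \tag{10}
$$

To prove this, test against a smooth bump $\chi\ge0$ of unit mass and against its first derivatives. The derivatives give $\theta_1\int\chi\nabla g$, and $\int\chi\nabla g$ is within $C\ell^{-4}$ of $\nabla g(y_0)$. This bounds $\theta_1$. The bump itself then bounds $\theta_0$.

**The Linearized Operator**  Multiply the pilot drift by a cutoff that equals one on the unit ball around $y_0$ and vanishes outside the ball of radius two. Let $L^\circ$, $P_t^\circ$ and $\mathbb E_y^\circ$ refer to the resulting diffusion, driven by a standard Brownian motion $W$. Put

$$
\zeta^\circ=\int_0^\tau e^{-\hat K(\tau-t)}(\nabla\hat g\,\hat a^{1/2})(Y_t)\,dW_t,\qquad Qh(y)=\tau^{-1}\mathbb E^\circ_y[\zeta^\circ h(Y_\tau)^\top].
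$$

Then $\mathbb E_y^\circ|\zeta^\circ|^2\le C\tau$, and $\zeta^\circ=\hat\zeta$ on paths that stay in the unit ball. For $h:\mathbb R^d\to\mathbb R^k$ and $\theta=(\theta_0,\theta_1,\theta_2)$ with $\theta_2$ symmetric, define

$$
\mathcal A(h,\theta)=\Big(h,\ \ \frac{P^\circ_\tau h-\hat Ah}\tau-\theta_1\hat g-\theta_0,\ \ \frac{2\operatorname{sym}Qh-\theta_2}{\sqrt\tau},\ \ n^{-10}h\Big).
$$

Call the components $\mathcal A_0,\dots,\mathcal A_3$. We use the weights

$$
w(y)=e^{-\sqrt{1+\ell^8|y-y_0|^2}},\qquad w_*(y)=e^{-\sqrt{1+|y-y_0|^2}}.
$$

We take $h\in L^2(w_*)$. We regard $\mathcal A$ as a map into the Hilbert space $\mathcal H$ that uses $L^2(\mathcal B_1)$ for the first three components and $L^2(w_*)$ for the last.

LEMMA B.3  Let $h=g-\hat g$ and $\theta=\big((c-\hat c)/\tau,(A-\hat A)/\tau,\Omega-\hat\Omega\big)$. Let $\bar U_i(y)$ be the true conditional mean of $U_i$ given the starting point $y$. Then, for $i=0,1,2$,

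$$
\|\bar U_i-\mathcal A_i(h,\theta)\|_{L^2(\mathcal B_1)}\lesssim r^s,\qquad\sup_{\mathcal B_1}|\bar U_i|\lesssim\delta\tau^{-3/2}.
$$

On $\mathcal B_1$, the conditional second moments are $O(1)$ for $U_0$ and $O(1/\tau)$ for $U_1,U_2$.

*Proof.* We have $\bar U_0=h$, which settles $i=0$. Put $e=(A-\hat A)g+c-\hat c$. Then

$$
\zeta=\hat\zeta+j,\qquad j=h(Y_\tau)-\hat Ah(y)-e(y).
$$

Taking means gives $e=(P-\hat P)\hat g+Ph-\hat Ah$, so $\|e\|_{L^2(\mathcal B_1)}\lesssim\delta$. By (10), $|A-\hat A|+|c-\hat c|\lesssim\delta$. Hence $\mathbb E_y|j|^4\lesssim\delta^4$ on $\mathcal B_1$. Since $\delta^2\le\tau$, the second moment bounds follow.

Next, $\tau\bar U_1=Ph-\hat Ah-e=O(\delta)$. Up to a negligible term, this differs from $\tau\mathcal A_1$ by $(P-\hat P)h-(A-\hat A)h$. By (9), the difference has norm $O(\delta^2)$.

Expanding $\mathbb E_y\zeta\zeta^\top=\tau\Omega$ and using $\mathbb E_y\hat\zeta=O(\delta)$ gives

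$$
\tau^{3/2}\bar U_2=2\operatorname{sym}\mathbb E_y[\hat\zeta h(Y_\tau)^\top]-\tau\theta_2+O(\delta^2). \tag{11}
$$

The expectation equals $P(\hat gh^\top)-(\hat A\hat g+\hat c)(Ph)^\top$. It is $O(\delta)$ pointwise. By (9), it differs from $\tau Qh$ by $O(\delta^2)$ in $L^2(\mathcal B_1)$. Now (8) gives the first claim.

Finally, $\tau^{3/2}\bar U_2=(\hat{\mathbb E}_y-\mathbb E_y)[\hat\zeta\hat\zeta^\top]$ has norm $O(\delta)$, by (9) applied to $\hat g$ and $\hat g\hat g^\top$. So (11) gives $\tau|\theta_2|\lesssim\delta$, and then the uniform bound on $\bar U_2$. □

Let $V_i=\hat a\nabla\hat g_i$. For $u:\mathbb R^d\to\mathbb R^k$, define $(\Gamma u)_{ij}=V_i\cdot\nabla u_j$.

LEMMA B.4  For arbitrary $(h,\theta)$, put $\mathcal I=\|\mathcal A(h,\theta)\|_{\mathcal H}$. There is a function $\bar h$ with

$$
\|\bar h\|_{H^2(2\mathcal B_0)}+\tau^{-1}\|h-\bar h\|_{L^2(2\mathcal B_0)}+\tau^{-1/2}\|2\operatorname{sym}\Gamma\bar h-\theta_2\|_{L^2(2\mathcal B_0)}\lesssim\mathcal I.
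$$

*Proof.* In this proof, $\|\cdot\|$ and $\|\cdot\|_{H^j}$ carry the weight $w$, which is bounded below on $2\mathcal B_0$. Conjugation by $\sqrt w$ turns $L^\circ$ into a uniformly elliptic operator whose lower order coefficients are $O(1)$. Its domain is therefore $H^2$, and

$$
\|u\|_{H^2}\lesssim\|L^\circ u\|+\|u\|.
$$

Choose $\kappa=O(1)$ large enough that $(L^\circ)^*w\le\kappa w$ and $(L^\circ)^*w_*\le\kappa w_*$. We may assume $\kappa\tau\le1$. Then $P_t^\circ$, $t\le\tau$, is uniformly bounded on $L^1$ and $L^2$ for either weight. Interpolating with $\|P^\circ_tu-u\|\lesssim t\|u\|_{H^2}$ gives

$$
\|P^\circ_tu-u\|\lesssim\sqrt t\,\|u\|_{H^1}. \tag{12}
$$

Integration by parts gives $-\langle L^\circ u,u\rangle=\frac12\|\hat a^{1/2}\nabla u\|^2+O(\|\nabla u\|\|u\|)$. After enlarging $\kappa$, the numerical range of $T=\tau(\kappa-L^\circ)$ lies in $\{|\arg z|\le\pi/4\}$. Define

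$$
\bar h=\int_0^1e^{-tT}h\,dt,\qquad D=(e^{-T}h-h)/\tau=(L^\circ-\kappa)\bar h.
$$

*The drift.* Outside $\mathcal B_1$ we have $w\le n^{-100}w_*$. Together with $\|D\|_{L^2(w_*)}\lesssim n\|h\|_{L^2(w_*)}$, this gives $\|h\|+\|D1_{\mathcal B_1^c}\|\lesssim\mathcal I$. Also,

$$
\|D-\mathcal A_1-\theta_1\hat g-\theta_0\|\lesssim\|h\|.
$$

For $\chi$ as in (10), $\int D\chi=\int\bar h\,(L^\circ-\kappa)^*\chi=O(\|h\|)$. Thus $|\theta_0|+|\theta_1|\lesssim\mathcal I$. It follows that $\|D\|\lesssim\mathcal I$, and then $\|\bar h\|_{H^2}\lesssim\mathcal I$.

*The rough part.* We have $h-\bar h=-\tau f(T)D$, where $f(z)=(1-e^{-z})^{-1}-z^{-1}$. On $\{|\arg z|\le\pi/3\}$,

$$
\Big|f(z)-1+\frac1{2(1+z)}\Big|\le C\min(|z|,|z|^{-1}).
$$

On the boundary of this sector, $\|(z-T)^{-1}\|\le C/|z|$. Cauchy's formula gives $\|f(T)\|\le C$, so $\|h-\bar h\|\lesssim\tau\mathcal I$.

*The volatility.* By Cauchy–Schwarz, $|Qu|^2\le C\tau^{-1}P_\tau^\circ|u|^2$. Hence $\|Q(h-\bar h)\|\lesssim\sqrt\tau\,\mathcal I$. For $u\in C_c^\infty$, Itô's formula gives

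$$
Qu=\frac1\tau\int_0^\tau e^{-\hat K(\tau-t)}P_t^\circ\Gamma u\,dt+\frac1\tau\mathbb E_y^\circ\Big[\zeta^\circ\int_0^\tau L^\circ u(Y_t)^\top dt\Big].
$$

By (12) and Cauchy–Schwarz, $\|Qu-\Gamma u\|\lesssim\sqrt\tau\|u\|_{H^2}$. This extends to $u=\bar h$ by density. So $\|Qh-\Gamma\bar h\|\lesssim\sqrt\tau\,\mathcal I$, and the definition of $\mathcal A_2$ finishes the proof. □

For a function $\psi$, write $\psi_\varepsilon=\varepsilon^{-d}\psi(\cdot/\varepsilon)$. Let $\lambda_0=c\ell^{-4}$ with $c$ small. The next lemma supplies the gain of $k$ dimensions.

LEMMA B.5  Let $\psi$ be a fixed bounded function, supported in $\{|x|\le2\}$ and orthogonal to affine functions. Let $\Theta$ be a constant matrix and $E=\operatorname{sym}\Gamma u-\Theta$. For $y\in\mathcal B_0$ and $r\le\varepsilon\le\lambda\le\lambda_0$,

$$
\varepsilon^d|\psi_\varepsilon*u(y)|^2\lesssim\varepsilon^{k+4}\lambda^{-k}\|u\|^2_{H^2(2\mathcal B_0)}+\big(\varepsilon^2+\varepsilon^k\lambda^{2-k}\big)\|E\|^2_{L^2(2\mathcal B_0)}.
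$$

*Proof.* By density, assume $u$ is smooth. For $z\in\mathbb R^k$ with $|z|\le\lambda_0$, let $\Phi_z$ be the time-one flow of $\sum_iz_iV_i$. Its inverse is $\Phi_{-z}$, and its first two derivatives are bounded. The derivative of $z\mapsto\Phi_z(x)$ is within $C|z|$ of $(V_1,\dots,V_k)(x)$, so this map is bi-Lipschitz. All points used below lie in $2\mathcal B_0$.

For a unit vector $\nu\in\mathbb R^k$, differentiation along the flow gives

$$
\nu\cdot u(x)=\nu\cdot u(\Phi_{t\nu}x)-\int_0^t\nu^\top E(\Phi_{t'\nu}x)\nu\,dt'-t\,\nu^\top\Theta\nu.
$$

Integrate against $\psi_\varepsilon(y-x)$, which removes the last term. Bound the first term on the right by Poincaré's inequality, in the form

$$
|\psi_\varepsilon*f(y)|\le C\varepsilon^{2-d}\int_{|x-y|\le2\varepsilon}|\nabla^2f|.
$$

Multiply by $k\nu$, and average over uniform $\nu$ and $t\in[\lambda/2,\lambda]$. Since $k\nu\nu^\top$ has mean $I$,

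$$
|\psi_\varepsilon*u(y)|\le\frac C{\varepsilon^d}\int_{|x-y|\le2\varepsilon}\int_{|z|\le\lambda}\Big[\frac{\varepsilon^2}{\lambda^k}\big(|\nabla u|+|\nabla^2u|\big)+|z|^{1-k}|E|\Big](\Phi_zx)\,dz\,dx. \tag{13}
$$

For $\varepsilon\le t\le\lambda$, push Lebesgue measure on $\{|x-y|\le2\varepsilon,\ |z|\le t\}$ forward by $(x,z)\mapsto\Phi_zx$. The mass is at most $C\varepsilon^dt^k$. For each $x'$, the set $\{z:|\Phi_{-z}x'-y|\le2\varepsilon\}$ has diameter at most $C\varepsilon$. So the density is at most $C\varepsilon^k$, and its $L^2$ norm is at most $C(\varepsilon^{d+k}t^k)^{1/2}$.

Apply Cauchy–Schwarz in (13). The first term is at most $C\varepsilon^{2-d/2}(\varepsilon/\lambda)^{k/2}\|u\|_{H^2}$. In the second term, the region $|z|\le\varepsilon$ contributes at most $C\varepsilon^{1-d/2}\|E\|$. A dyadic shell of radius $t$ contributes at most $C\varepsilon^{-d/2}t(\varepsilon/t)^{k/2}\|E\|$. There are at most $C\ell$ shells, and this bound is monotone in $t$. Summing proves the claim. □

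Fix a smooth kernel $\vartheta$ supported in the unit ball, with unit mass and vanishing moments of orders $1,\dots,s$.

LEMMA B.6  For all $(h,\theta)$ and $y\in\mathcal B_0$,

$$
|\vartheta_r*h(y)|^2\lesssim mr^{2s}\,\|\mathcal A(h,\theta)\|_{\mathcal H}^2.
$$

*Proof.* Put $\psi=\vartheta-\vartheta_2$. Lemmas B.4 and B.5, with $\Theta=\theta_2/2$, give

$$
\varepsilon^d|\psi_\varepsilon*h(y)|^2\lesssim\big(\varepsilon^{k+4}\lambda^{-k}+\tau\varepsilon^2+\tau\varepsilon^k\lambda^{2-k}+\tau^2\big)\mathcal I^2.
$$

If $k\ge2$, take $\lambda=\lambda_0$. If $k=1$, take the point of $[\varepsilon,\lambda_0]$ nearest to $\varepsilon^2/\sqrt\tau$, and use $\tau\varepsilon^2\le\sqrt\tau\varepsilon^3+\tau^2$. In both cases, the bracket is $O(\varepsilon^{k+4}+\tau^\alpha\varepsilon^\beta+\tau^2)$.

Write $\vartheta_r=\vartheta_{2^Jr}+\sum_{j<J}\psi_{2^jr}$ with $2^Jr\in[\lambda_0/2,\lambda_0]$. The first term contributes $O(\mathcal I)$. Each power of $\varepsilon\in[r,1]$ is either at most one or largest at $r$. Since $\tau\le\Delta+r^{k+3}$,

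$$
|\vartheta_r*h(y)|^2\lesssim\big[1+r^{k+4-d}+\Delta^\alpha r^{\beta-d}+\Delta^2r^{-d}\big]\mathcal I^2.
$$

By the definition of $r(m,\Delta)$, each term in the bracket is at most $mr^{2s}$. □

### B.3 PROOF

By Lemma B.6, the map $\mathcal A(h,\theta)\mapsto\vartheta_r*h(y)$ is well defined and bounded on the range of $\mathcal A$. Extend it by continuity to the closure of the range, and by zero on the orthogonal complement. Working one coordinate at a time, let $F_y=(F_y^0,\dots,F_y^3)\in\mathcal H$ be its Riesz representer. Then

$$
\|F_y\|_{\mathcal H}^2\lesssim mr^{2s},\qquad\int_{\mathcal B_0}|\langle F_y,v\rangle|^2dy\le C\|v\|_{\mathcal H}^2\quad\text{for all }v\in\mathcal H. \tag{14}
$$

On the range, the second bound is Young's inequality $\|\vartheta_r*h\|_{L^2(\mathcal B_0)}\le C\|h\|_{L^2(\mathcal B_1)}$. Both extensions preserve it.

Let $N=\lfloor1/\tau\rfloor$, and set $F_y^i/\tilde p=0$ outside $\mathcal B_1$. With $\mathbb P_n$ the average over part three, define

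$$
\check g(y)=\hat g(y)+\mathbb P_n\Big[\frac{F_y^0}{\tilde p}(Y_0)\cdot U_0+\frac1N\sum_{j=0}^{N-1}\sum_{i=1}^2\frac{F_y^i}{\tilde p}(Y_{j\tau})\cdot U_i\big(Y_{j\tau},Y_{(j+1)\tau}\big)\Big].
$$

**Bias**  Take $(h,\theta)$ as in Lemma B.3. The correction has mean $\langle F_y,v\rangle$, where $v=\big((p/\tilde p)(\bar U_0,\bar U_1,\bar U_2),0\big)$. Lemma B.3, (7) and (8) give $\|v-\mathcal A(h,\theta)\|_{\mathcal H}\lesssim r^s$. By (14), the mean is within $O(r^s)$ of $\vartheta_r*h$ in $L^2(\mathcal B_0)$. Both $g$ and $\hat g$ have bounded derivatives of order $s$, so $|h-\vartheta_r*h|\le Cr^s$. The squared bias is therefore $O(r^{2s})$.

**Variance**  Within a trajectory, write $U_i=(U_i-\bar U_i)+\bar U_i$. The centered terms are martingale differences in $j$. Their average has second moment

$$
O\Big(\frac1{N\tau}\int_{\mathcal B_1}|F^i_y|^2\frac p{\tilde p^2}\Big)=O\big(\|F_y\|_{\mathcal H}^2\,n/m\big).
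$$

The average of the conditional means obeys the same bound, by Jensen's inequality and $|\bar U_i|\lesssim1$. So does the $U_0$ term. Averaging over $n$ independent trajectories gives variance $O(\|F_y\|_{\mathcal H}^2/m)=O(r^{2s})$.

This proves (6), and Lemma B.1 completes the proof. □

## C EXTENDED RESULTS FOR THEOREM 4.2

### C.1 DEFINITIONS

No logarithms are hidden in this appendix. The *base market* has generator $L_0=\sum_i\partial_i^2-y\cdot\nabla$ and standard Gaussian invariant density $\gamma$. Its factors are the first $k$ features. In every construction, $\Sigma_S=I$ and $W^S$ is independent of $Y$.

We use families of markets indexed by $\sigma\in\{\pm1\}^J$. The unit cube contains $J$ disjoint congruent cells, of total volume at least $c$. In cell $j$, the first factor is perturbed with sign $\sigma_j$ and amplitude

$$
\epsilon=c_0r^s.
$$

Each family has $p_\sigma\ge c$ on the cube and

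$$
\int_{\rm cube}|\phi_\sigma-\phi_{\sigma'}|^2\ge c\epsilon^2\,\#\{j:\sigma_j\ne\sigma_j'\}/J.
$$

Suppose the data laws satisfy, for one common law $\mathbb Q$,

$$
\max_\sigma\operatorname{KL}(\mathbb P_\sigma\|\mathbb Q)\le Cc_0^2J. \tag{15}
$$

The Varshamov–Gilbert lemma gives at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. For small $c_0$ and large $J$, Fano's inequality then bounds the minimax regret below by $c\epsilon^2$ [19, Chapter 2].

Below, $J\to\infty$ with $n$, uniformly in $\Delta$. Bounded $n$ is covered by the parametric bound.

### C.2 LEMMA

LEMMA C.1  Fix a matrix $M$ and a matrix $a_0>0$. Let $Z$ start at $z_0$, with drift $Mz+b_1(z)$ and diffusion matrix $a(z)=a_0+a_1(z)$. Assume $a_1,b_1$ are smooth with bounded derivatives, $\|b_1\|_\infty\le1$, and $\|a_1\|_\infty$ is sufficiently small. Let $\nu$ be the law of $Z_\Delta$ when $a_1=b_1=0$. For $\Delta\le1$,

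$$
\operatorname{KL}(\operatorname{law}Z_\Delta\|\nu)\le C\big[\|a_1\|_\infty^2+\Delta(1+|z_0|^2)\|\nabla a_1\|_\infty^2+\Delta\|b_1\|_\infty^2\big],
$$

where $C$ depends only on $M$ and $a_0$.

*Proof.* First start both processes from $N(z_0,\eta I)$, with $0<\eta\le1$. Let $N(\mu_t,G_t)$ be the unperturbed marginals, and let $q_t$ be the density of

$$
N\big(\mu_t,\ G_t+t(1-t/\Delta)a_1(z_0)\big).
$$

It equals the unperturbed marginal at $t=0$ and $t=\Delta$, and its covariance is at least $c(t+\eta)I$. It solves the Fokker–Planck equation with drift $Mz$ and a spatially constant diffusion matrix $\bar a_t$, where

$$
|\bar a_t-a(z_0)|\le C\|a_1\|_\infty t/\Delta.
$$

Hence it also solves the equation with diffusion matrix $a$ and drift

$$
Mz+\tfrac12\operatorname{div}a_1+\tfrac12(a-\bar a_t)\nabla\log q_t.
$$

This drift is smooth with linear growth, so the corresponding SDE is well posed. By the superposition principle [18], a probability solution of a Fokker–Planck equation with integrable coefficients is the marginal flow of a solution of the SDE. So this SDE has marginals $q_t$. Girsanov's theorem and data processing bound the relative entropy at time $\Delta$ by

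$$
C\int_0^\Delta\mathbb E\Big[\|b_1\|_\infty^2+\|\nabla a_1\|_\infty^2+\frac{|a(Z_t)-\bar a_t|^2|Z_t-\mu_t|^2}{(t+\eta)^2}\Big]dt.
$$

We have $\mathbb E|Z_t-\mu_t|^4\le C(t+\eta)^2$ and $\mathbb E|Z_t-z_0|^4\le C(t+\eta)^2(1+|z_0|)^4$. So the last term has mean at most $C(1+|z_0|^2)\|\nabla a_1\|_\infty^2+C\|a_1\|_\infty^2t/\Delta^2$. Integrate in $t$, let $\eta\to0$, and use lower semicontinuity of relative entropy. □

### C.3 PROOF

**The Parametric Bound and Part 3**  Keep the base features. Shifting the first factor by $\pm c_0n^{-1/2}$ changes only $\omega$. The two continuous data laws have relative entropy at most $2c_0^2$, so the minimax regret is at least $c/n$.

For part 3, add $J\asymp r^{-d}$ signed bumps of width $r=n^{-1/(2s+d)}$ to the first factor. The relative entropy to the base market is at most $Cn\epsilon^2$, so (15) holds.

**Markets with Exact Factor Dynamics**  Suppose $d>k$. Use latent coordinates $(\xi,\xi',u)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{d-k}$. Given a smooth function $h(\xi,u)$ of small $C^s$ norm, put $v=\nabla_uh/(1-\partial_\xi h)$ and define

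$$
L_hf=L_0f+2\gamma^{-1}\partial_\xi\big(\gamma\,v\cdot\nabla_uf\big).
$$

This operator is uniformly elliptic. The added term integrates to zero against $\gamma$, so $\gamma$ is invariant. It also vanishes on functions of $(\xi,\xi')$, so $X=(\xi,\xi')$ is exactly OU.

Let the observed features be $Y=(x,\xi',u)$, where $x=\xi-h(\xi,u)$. By Itô's formula and the choice of $v$, the diffusion matrix of $Y$ equals $2I$ except for the entry

$$
a_{xx}=2\big[(1-\partial_\xi h)^2-|\nabla_uh|^2\big]. \tag{16}
$$

The drift of $Y$ is

$$
b(y)=-y+\big(-h-L_hh,\ 0,\ 2\partial_\xi v-2\xi v\big). \tag{17}
$$

We use two choices of $h$, built from a smooth nonnegative bump $\psi$ with compact support. Each satisfies $|\nabla^jh|\le C\epsilon r^{-j}$ for $j\le s$ and vanishes for $u$ outside the unit cube. By (16), (17) and the inverse function theorem, the markets lie in $\mathcal M$ when $B$ is large and $c_0$ is small. The change of coordinates preserves each cell, and $\phi_1-x=h$. This gives the required separation.

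**Fine Sampling and Part 2**  Let $r=r_1$. If $d\le k+4$, the parametric bound suffices. Otherwise take

$$
h(u)=\epsilon\sum_j\sigma_j\psi\big((u-u_j)/r\big),\qquad J\asymp r^{-(d-k)}.
$$

The supports are disjoint, so $|\nabla_uh|^2$ does not depend on $\sigma$. By (16), all these markets have exactly the same diffusion matrix.

Let $\mathbb Q$ use this diffusion matrix, feature drift $-y$, initial law $\gamma$, and return drift $(x,\xi')$. The drifts differ from those of $\mathbb Q$ by at most $C\epsilon r^{-2}(1+|y|)$. The initial relative entropy is at most $C\epsilon^2$. For continuous records, Girsanov's theorem gives

$$
\operatorname{KL}(\mathbb P_\sigma\|\mathbb Q)\le Cn\epsilon^2r^{-4}=Cc_0^2r^{-(d-k)}.
$$

This proves part 2, and part 1 when $r(n,\Delta)=r_1$.

**Intermediate Sampling with One Factor**  Let $k=1$ and $r=r(n,\Delta)=r_2>r_1$. Then $d\ge4$ and $nr^{2s+d-3}=\sqrt\Delta$. Since $r\ge r_1$ and $r\ge r_3$, we have $r^2\le\sqrt\Delta\le r$. So $\lambda=r^2/\sqrt\Delta$ lies in $[r,1]$. Take

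$$
h(\xi,u)=\epsilon\sum_j\sigma_j\psi\Big(\frac{\xi-\xi_j}\lambda,\frac{u-u_j}r\Big),\qquad J\asymp\lambda^{-1}r^{1-d}=\sqrt\Delta\,r^{-d-1}.
$$

On each sampling interval, apply Lemma C.1 to the features together with the return $\int dS/S$ accumulated on that interval. By (16) and (17),

$$
\|a_1\|_\infty\le C\epsilon/\lambda,\qquad\|\nabla a_1\|_\infty\le C\epsilon/(\lambda r),\qquad\|b_1\|_\infty\le C\epsilon/r^2.
$$

Since $\Delta\le r^2$, each interval contributes at most $C\Delta\epsilon^2r^{-4}$ in expectation. The initial law contributes at most $C\epsilon^2/\lambda^2\le C\epsilon^2r^{-4}$. With $\mathbb Q$ the base market, the chain rule gives

$$
\operatorname{KL}(\mathbb P_\sigma\|\mathbb Q)\le Cn\epsilon^2r^{-4}=Cc_0^2\sqrt\Delta\,r^{-d-1},
$$

which is (15).

**The Remaining Regimes**  Let $r=r_3$, or let $k\ge2$ and $r=r_2$. Since $d\ge2$, we can use the divergence-free field $v_0=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$. Let $G$ be the time-one flow of

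$$
\epsilon\sum_j\sigma_jv_0\big((y-y_j)/r\big),\qquad J\asymp r^{-d}.
$$

Then $G$ preserves volume and each cell. Rescaling a cell shows that the derivatives of $G-\mathrm{id}$ of order $j\le s$ are at most $C\epsilon r^{-j}$. Also, $G-\mathrm{id}$ differs from the field by at most $C\epsilon^2/r$.

Let $\Xi$ be the base feature process. Set $Y=G^{-1}(\Xi)$ and $\phi=(G_1,\dots,G_k)$. These markets lie in $\mathcal M$ and have the required separation.

One sampled trajectory of the base market has a Gaussian density proportional to $e^{-\mathcal Q}$, in the features and log returns. All Jacobians equal one. So, with $f=G^{-1}-\mathrm{id}$ and the returns held fixed, the relative entropy per trajectory is

$$
\mathbb E\big[\mathcal Q\big((\Xi_{i\Delta}+f(\Xi_{i\Delta}))_i\big)-\mathcal Q\big((\Xi_{i\Delta})_i\big)\big].
$$

By Gaussian integration by parts, the term linear in $f$ equals

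$$
\sum_i\mathbb E\operatorname{div}f(\Xi_{i\Delta})=(1+1/\Delta)\,\mathbb E[\Xi_0\cdot f(\Xi_0)].
$$

We have $|p_\sigma/\gamma-1|\le C\epsilon$. Hence

$$
\mathbb E[\Xi_0\cdot f(\Xi_0)]+\tfrac12\mathbb E|f(\Xi_0)|^2=\operatorname{KL}(p_\sigma\|\gamma)\le C\epsilon^2,
$$

and the linear term is at most $C\epsilon^2/\Delta$.

Given the sampled values of $\Xi$, the log returns are independent Gaussians with covariance at least $\Delta I$. Their means depend on the two adjacent values, with coefficients at most $C\Delta$. So the quadratic term is at most

$$
C\epsilon^2+\frac C\Delta\sum_i\mathbb E\big|f(\Xi_{(i+1)\Delta})-e^{-\Delta}f(\Xi_{i\Delta})\big|^2\le\frac{C\epsilon^2}{\Delta^2}\min\Big(\frac\Delta{r^2},1\Big).
$$

Altogether,

$$
\operatorname{KL}(\mathbb P_\sigma\|\mathbb Q)\le\frac{Cn\epsilon^2}{\max(\Delta r^2,\Delta^2)}\le Cc_0^2r^{-d}
$$

for both choices of $r$. This verifies (15) in the remaining cases and completes the proof. □
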